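# Flat density ridges and rotational symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density ridge is often pictured as a curve of modes. For a closed ridge this picture is exact only when the ridge is flat, meaning that the density gradient vanishes along it. We ask which compactly supported planar distributions have flat ridges after Gaussian smoothing. At one bandwidth there is great freedom: every Jordan curve can be approximated by flat ridges. Across bandwidths there is none: if flat ridges occur at infinitely many bandwidths bounded away from zero, then the distribution is rotationally symmetric. More generally, the smoothing of any other distribution has finitely many critical points at all bandwidths outside a discrete set. The rigidity is global, since there is an explicit unbounded solution of the heat equation whose maxima fill out shrinking noncircular ovals.

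*Key words:* ridge, mode, Gaussian mixture, heat equation, overdetermined problem.

## 1. Introduction

Much of the theory of ridge estimation is modeled on the theory of modes. Let $\hat p_h$ be a kernel density estimator based on a sample from a compactly supported distribution $P$, and let $p_h$ be its mean. Chen, Genovese and Wasserman (2015) take the ridge $R_h$ of $p_h$ as the target of inference. They regard it as a union of closed curves, and each of its points as a mode of $p_h$ in the normal space. Their Theorem 3 then writes the displacement of the estimated ridge as a matrix times the error in the estimated gradient, as one would for a mode.

Later work showed that the error in the Hessian also enters, unless the gradient vanishes on the ridge. Qiao (2023) accordingly divides the theory into a flat case and a nonflat case. Data spread evenly around a circle give a flat $R_h$ for a whole interval of bandwidths. Does anything else?

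The corresponding question for an unsmoothed density is trivial, since any smooth closed curve is the set of maxima of some density. But the functions $p_h$ at different bandwidths are tied to one another. We answer the question in the plane for the Gaussian kernel.

*Result 1: Mode-like ridges are flat (Theorem 1).* A regular closed component of $R_h$ consists of normal modes if and only if it is flat. The same condition is necessary and sufficient for the gradient-only expansion at fixed $h$.

*Result 2: Rigidity (Theorem 2, Corollary 3).* Suppose that $p_h$ has infinitely many critical points for each of infinitely many bandwidths $h\ge\varepsilon>0$. Then $P$ is rotationally symmetric. In particular, a flat ridge that persists as $h$ varies is a circle. Nothing is assumed about how the ridge moves or changes shape, and $P$ need not have a density.

*Result 3: Flexibility (Theorem 4).* At any one bandwidth, every smooth polynomial lemniscate is a flat ridge of some compactly supported distribution. Such curves approximate every Jordan curve.

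Result 2 is the main one. Result 1 is elementary and explains its statistical meaning.

*Related work.* The definition of ridges goes back to Eberly (1996), and rates for the plug-in estimator were found by Genovese et al. (2014). The Hessian term appears in Qiao and Polonik (2016) and Qiao (2021). Qiao (2023) gives bootstrap confidence regions in both cases and points out that the 2015 analysis concerns the gradient-driven one. These papers take flatness or its failure as a hypothesis.

Finite Gaussian mixtures were recently shown to have finitely many modes and critical points; see Améndola and Rodriguez (2026) and Okuno (2026), who credits the equal-covariance case to Wang. For general mixing distributions this is false. Theorem 2 gives the substitute for compactly supported planar mixing distributions.

Since $p_h$ solves the heat equation in the time $h^2$, Theorem 2 is also a symmetry theorem for heat flow. The earlier ones known to us restrict the motion of the set in question. Zero sets are stationary in Agranovsky and Quinto (1996), level sets are stationary in Magnanini and Sakaguchi (2002), and level sets stay similar in Kawakami and Sakaguchi (2014). Our curve is free. The elliptic analogue is Schiffer's problem, for which planar counterexamples have recently been reported; see the account in Colbrook, Sadeghi and Stepaniants (2026). We borrow two ideas from that subject. One is to continue the Cauchy problem into $\mathbb C^2$, as in Ebenfelt (1993). The other is to differentiate along a rotation.

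*Outline.* Section 2 fixes definitions and Section 3 states the results. Section 4 gives three examples that mark their limits. Section 5 contains the proofs.

## 2. Background

### 2.1. Smoothed and estimated ridges

Let $\varphi_h$ be the $N(0,h^2I_2)$ density, and let $X_1,\dots,X_n$ be independent with law $P$. Put
$$p_h=P\star\varphi_h,\qquad \hat p_h(x)=\frac1n\sum_{i=1}^n\varphi_h(x-X_i).$$
Write $g$ and $H$ for the gradient and Hessian of $p_h$. Let $\lambda_1\ge\lambda_2$ be the eigenvalues of $H$, with unit eigenvectors $v_1,v_2$. The smoothed ridge is
$$R_h=\{x: G(x)=0,\ \lambda_2(x)<0\},\qquad G=v_2^Tg .$$
Where $\lambda_1>\lambda_2$, the function $G$ is locally real analytic once a sign is chosen for $v_2$. Hats denote the same objects for $\hat p_h$. The vector from $x$ to a nearest point of $\hat R_h$ is $\mathbf d(x,\hat R_h)$.

### 2.2. Rings and flat rings

A *ring* of $R_h$ is a smooth simple closed curve $\Gamma\subset R_h$ on which $\lambda_1>\lambda_2$ and $\nabla G\ne0$. These are the regular closed curves for which the theory of Chen, Genovese and Wasserman (2015) is designed; see their Lemma 2. Every ring is real analytic. A ring is *flat* if $g=0$ on it.

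A smooth simple closed curve on which $g=0$ and $\Delta p_h<0$ is automatically a flat ring. Indeed, $H$ annihilates its tangent, so $\lambda_1=0>\lambda_2$ and $\nabla G=\lambda_2v_2$.

## 3. Main results

### 3.1. Assumptions

We use two conditions.

**(C)** $P$ is a probability measure on $\mathbb R^2$ supported in $\{\|x\|\le B\}$, for some $B\ge1$.

**(D)** $P$ has a Lebesgue density.

Condition (D) serves only to prevent a variance from vanishing in Theorem 1. We call $P$ *rotationally symmetric* if it is invariant under all rotations about some point.

### 3.2. Ridges that behave like modes

**Theorem 1 (Mode-like rings).** *Assume (C) and (D), fix $h$, and let $\Gamma$ be a ring of $R_h$. Consider two properties of a point $x\in\Gamma$.*

1. *The point $x$ is a local mode of $p_h$ on the normal line to $\Gamma$ at $x$.*
2. *For some nonrandom matrix $W(x)$,*
$$\mathbf d(x,\hat R_h)=W(x)\{\hat g(x)-g(x)\}+o_P(n^{-1/2}).$$

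*If $\Gamma$ is flat, both hold at every point. Otherwise each holds at only finitely many points.*

### 3.3. Rigidity across bandwidths

**Theorem 2 (Rigidity).** *Assume (C), and suppose that $P$ is not rotationally symmetric. Then for every $\varepsilon>0$ there are only finitely many $h\ge\varepsilon$ at which $p_h$ has infinitely many critical points.*

The idea of the proof is as follows. A persistent curve of critical points extends to a family of complex curves in $\mathbb C^2$. Compact support forces each of these curves to have finitely many ends; this is the longest step. The heat equation limits how fast an end can approach its asymptote. Counting the zeros and poles of a quadratic differential then leaves only complexified circles.

**Corollary 3.** *Assume (C). The following are equivalent.*

1. *$R_h$ has a flat ring for all $h$ in some open interval.*
2. *$R_h$ has a flat ring for infinitely many $h$ bounded away from zero.*
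3. *$P$ is rotationally symmetric, and $R_h$ has a ring for some $h$.*

*In that case every ring is a flat circle about the center of symmetry.*

Thus, for a density that is not rotationally symmetric and for every $h$ outside a discrete set, the Hessian contributes to the first-order error at all but finitely many points of every ring.

*Remark 1.* Suppose the data are $Y+\sigma\xi$, where $Y$ is bounded, $\sigma>0$ and $\xi$ is independent standard normal noise. Smoothing at bandwidth $h$ amounts to smoothing the law of $Y$ at bandwidth $\sqrt{\sigma^2+h^2}\ge\sigma$. Unless $Y$ is rotationally symmetric, there are then only finitely many exceptional bandwidths in all of $(0,\infty)$.

*Remark 2.* Theorem 2 concerns exact flatness. It does not exclude ridges that become approximately flat as $h\to0$. We do not treat other kernels or higher dimensions.

### 3.4. Flexibility at one bandwidth

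From now on we identify $\mathbb R^2$ with $\mathbb C$.

**Theorem 4 (Flexibility).** *Let $h>0$, and let $Q$ be a nonconstant complex polynomial with $Q'\neq0$ on the lemniscate $\{|Q|=1\}$. There is a smooth, compactly supported probability density for which every component of the lemniscate is a flat ring of $R_h$.*

By Hilbert's lemniscate theorem [Ransford (1995), Section 5.5], every Jordan curve is a Hausdorff limit of such components.

## 4. Examples

*Finitely many bandwidths never force symmetry.* Fix $h_1,\dots,h_N$. Take a smooth, compactly supported radial density whose profile has a nondegenerate maximum at a positive radius. After a large dilation, it has a flat circle of some radius $r_i$ at each $h_i$.

In polar coordinates, add $\epsilon b(r)\cos2\theta$, where $b$ is smooth and supported in a compact interval of positive radii on which the density is positive. At bandwidth $h_i$ this term becomes $\epsilon b_i(r)\cos2\theta$, with $b_i$ linear in $b$. Choose $b\ne0$ satisfying the $2N$ linear conditions $b_i(r_i)=b_i'(r_i)=0$. For small $\epsilon$ we obtain a density that is not rotationally symmetric and keeps all $N$ flat rings.

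*A noncircular ellipse is never flat.* Approximation cannot be replaced by equality in the comment after Theorem 4. Write the ellipse as $x_0+\alpha\tau+\beta/\tau$, with $|\tau|=1$ and $\alpha\beta\ne0$. If it were flat, the function $u$ in (2) below would be a positive constant at
$$z=x_0+\alpha\tau+\beta/\tau,\qquad w=\bar x_0+\bar\alpha/\tau+\bar\beta\tau,$$
first for $|\tau|=1$ and hence for all $\tau\neq0$. Under (C), however, $|u|\le C\exp\{(B|z|+B|w|-\operatorname{Re}zw)/t\}$. This tends to zero as $\tau\to\infty$ with $\alpha\bar\beta\tau^2>0$.

*Ovals of maxima.* Let
$$f(x)=\cosh2-(e\cos x_2-e^{-1}\cosh x_1)^2 .$$
This is a linear combination of $\cos2x_2$, $\cosh2x_1$ and $\cos x_2\cosh x_1$. Smoothing multiplies these by $e^{-2h^2}$, $e^{2h^2}$ and $1$. Hence, with $\sigma=1-h^2$,
$$f\star\varphi_h=\cosh2\sigma-(e^{\sigma}\cos x_2-e^{-\sigma}\cosh x_1)^2 .$$
For every $h<1$, the maximum is attained along the noncircular closed curves $\cos x_2=e^{-2\sigma}\cosh x_1$. They are the ovals of Angenent (1992) from curve shortening flow, arising here from the linear heat equation. So no argument confined to a neighborhood of the ridge can prove Theorem 2.

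## 5. Proofs

**Proof of Theorem 1.** On a flat ring, $g=0$ and the second normal derivative is $\lambda_2<0$, so property 1 holds.

Suppose that property 1 holds at infinitely many points. By analyticity, $g$ is tangent to $\Gamma$ everywhere. On an arc where $g\ne0$, the derivative of $g$ along $\Gamma$ is parallel to $Hg=\lambda_1g$. Thus $g$ has constant direction and the arc is straight. An analytic closed curve contains no straight arc, so $\Gamma$ is flat.

For property 2, note that all derivatives of $\hat p_h-p_h$ are $O_P(n^{-1/2})$, locally uniformly. The implicit function theorem and first-order perturbation of $v_2$ give the familiar expansion [compare Qiao (2021), Proposition 3.1]
$$\mathbf d(x,\hat R_h)=-\frac{\nabla G}{\|\nabla G\|^2}\Big\{v_2^T(\hat g-g)+\frac{v_1^Tg}{\lambda_2-\lambda_1}\,v_1^T(\hat H-H)v_2\Big\}+O_P(n^{-1}).\tag{1}$$
So property 2 holds wherever $g(x)=0$.

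If it holds at a point with $g(x)\ne0$, then $v_1^T(\hat H-H)v_2-\ell^T(\hat g-g)=o_P(n^{-1/2})$ for some vector $\ell$. The left side is a centered sample mean of $\varphi_h(x-X_i)$ times a nonzero quadratic polynomial in $X_i$. By (D) the summands have positive variance, which contradicts the central limit theorem. Finally, $g$ has finitely many zeros on a nonflat ring. ∎

We prepare for Theorem 2 with four lemmas. Put
$$u(z,w,t)=\frac1t\int\exp\{-(z-\zeta)(w-\bar\zeta)/t\}\,dP(\zeta).\tag{2}$$
This function is holomorphic on $\mathcal H=\mathbb C^2\times\{\operatorname{Re}t>0\}$ and satisfies
$$u_t=u_{zw},\qquad u(x,\bar x,2h^2)=\pi p_h(x).$$
A point $x$ is critical for $p_h$ exactly when $u_z=u_w=0$ at $(x,\bar x,2h^2)$.

**Lemma 5.** *Let $U$ be holomorphic on $\mathcal H$ with $U_t=U_{zw}$. On a holomorphic graph $z=Z(w,t)$ with $Z_w\ne0$, put $U_j(w,t)=(\partial_z^jU)(Z(w,t),w,t)$. Then*
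$$Z_wU_{j+2}=\partial_wU_{j+1}+Z_tU_{j+1}-\partial_tU_j.\tag{3}$$
*In particular, $U_0=U_1=0$ implies $U\equiv0$.*

*Proof.* The chain rule gives $\partial_tU_j=\partial_z^{j+1}U_w+Z_tU_{j+1}$ and $\partial_wU_{j+1}=\partial_z^{j+1}U_w+Z_wU_{j+2}$. Subtracting gives (3). If $U_0=U_1=0$, then all $U_j$ vanish. ∎

**Lemma 6 (The critical surface).** *Assume (C). Suppose that $p_h$ has infinitely many critical points for infinitely many $h\ge\varepsilon$. Then there are a disc $D\subset\{\operatorname{Re}t>0\}$, a holomorphic function $c$ on $D$ with $cc'$ nowhere zero, and a nonempty closed complex surface $\Sigma\subset\mathbb C^2\times D$ on which*
$$u=c(t),\qquad u_z=u_w=0,\qquad u_{zw}=c'(t).\tag{4}$$
*Near each of its points, $\Sigma$ is a graph $z=Z(w,t)$ with $Z_w\ne0$. It contains such a graph over a product $D'\times D$ of discs.*

*Proof.* The gradient of $\log p_h$ is $h^{-2}(\mu_x-x)$, and its Hessian is $h^{-4}S_x-h^{-2}I$. Here $\mu_x$ and $S_x$ are the mean and covariance of the probability measure proportional to $\varphi_h(x-\zeta)\,dP(\zeta)$. So critical points lie in $\{|x|\le B\}$, and there is only one when $h>B$.

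The points $(x,\bar x,2h^2)$ in question therefore lie in a compact subset of $\mathcal H$. This subset meets finitely many irreducible components of $\{u_z=u_w=0\}$. A component of dimension at most one that contains infinitely many of the points at a single $t$ lies in that time slice, so it accounts for only one bandwidth. Hence some two-dimensional component $S$ contains infinitely many of the points at a single time $t_*$.

Since $\mathcal H$ is convex, the ideal of $S$ is generated by one holomorphic function $f$. Suppose $f_w=0$ on $S$. Then $f_w/f$ is holomorphic, so $f(z,w,t)$ equals $f(z,0,t)$ times a nowhere vanishing function. The zeros of $f(\cdot,0,t_*)$ accumulate, so $S$ contains the whole slice $t=t_*$. This makes a probability density constant, which is impossible. The same argument applies to $f_z$.

By irreducibility, $f_zf_w\ne0$ at some point of $S$. Near it, $S$ is a graph $z=Z(w,t)$ over some $D'\times D$, with $Z_w\ne0$. On this graph $u$ is a function $c(t)$ of $t$ alone, and $c'=u_t=u_{zw}$. If $c$ were constant, Lemma 5 would give $u\equiv c$. So we may shrink $D$ until $cc'$ has no zeros.

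Let $\Sigma$ be the union of the two-dimensional components of the set (4) in $\mathbb C^2\times D$. Since $u_{zw}\ne0$ there, $\{u_w=0\}$ is locally a graph over $(w,t)$, and $\{u_z=0\}$ is locally a graph over $(z,t)$. Having the same dimension, $\Sigma$ coincides locally with both. ∎

The next lemma uses three standard facts about hypersurfaces in $\mathbb C^3$; see Lelong and Gruman (1986) or Chirka (1989). Area means four-dimensional Hausdorff measure and is written $dA$.

* **Jensen's bound.** If $F$ is entire, $|F(y_0)|\ge e^{-N}$ and $|F|\le e^N$ on the ball of radius $2\rho$ about $y_0$, then $\{F=0\}$ has area at most $C_\rho N$ in the concentric ball of radius $\rho$.
* **Lelong's bound.** A closed complex hypersurface in a ball of radius $\rho$ that passes through the center has area at least $\pi^2\rho^4/2$.
* **The Poincaré–Lelong formula.** If $f$ is holomorphic and $df\ne0$ on $\{f=0\}$, then $\partial_i\bar\partial_k\log|f|=\frac\pi2\nu_i\bar\nu_k\,dA$. Here $\nu$ is $(\partial_1f,\partial_2f,\partial_3f)$ normalized to unit length.

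**Lemma 7 (Separation at infinity).** *For the surface of Lemma 6, there are a disc $D_0\Subset D$ and a number $r_0$ such that $\Sigma$ has no point with $t\in D_0$ and $|z|=|w|\ge r_0$.*

*Proof.* Use the coordinates $a=z/t$, $b=w/t$, $s=1/t$. Then $u=se^{-ab/s}M$, where
$$M(a,b,s)=\int e^{a\bar\zeta+b\zeta-s|\zeta|^2}dP(\zeta)$$
is entire and $M_s=-M_{ab}$. For bounded $s$, condition (C) gives
$$|\partial_a^j\partial_b^kM|\le CB^{j+k}e^{B(|a|+|b|)}.\tag{5}$$
On $\Sigma$ we have
$$M=s^{-1}c(1/s)\,e^{ab/s},\qquad M_a=(b/s)M,\qquad M_b=(a/s)M.\tag{6}$$

For large $r$, let $\Sigma_r$ be $\Sigma$ written in the coordinates $y=(a/r,b/r,s)$. All integrals below are over $\Sigma_r$, and $A(\Omega)$ is the area of $\Sigma_r\cap\Omega$. A *box* is a set
$$\{y:\rho^{-1}<|y_1|,|y_2|<\rho,\ y_3\in E\},$$
where $\rho>1$ and $E$ is a disc with closure in $\{1/t:t\in D\}$. Constants may depend on the boxes but not on $r$. Put $\psi(y)=\operatorname{Re}(y_1y_2/y_3)$. By (5) and (6), on the part of $\Sigma_r$ in any box,
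$$\log|M|=r^2\psi+O(1),\qquad \psi\le C/r.\tag{7}$$

We will show that, for any boxes $\Omega\Subset\Omega'$ and all large $r$,
$$A(\Omega)\le r^{-1/3}A(\Omega').\tag{8}$$
This suffices. The surface lies in the zero set of $sM_a-bM$, which is not identically zero. By (5) and Jensen's bound, centered at a point with fixed $(a,b,s)$ where this function is nonzero, every box has $A=O(r)$. Four applications of (8) then give $A(\Omega)\to0$ for every box. By Lelong's bound, $\Sigma_r$ eventually misses any given compact subset of a box. Taking $|y_1|=|y_2|=1$ and $y_3$ in a closed disc proves the lemma.

To prove (8), choose boxes $\Omega\Subset\Omega_1\Subset\Omega_2\Subset\Omega'$ and write $A'=A(\Omega')$.

*Step 1: A logarithmic derivative bound.* For $2B\le L\le r^2$, collect the derivatives of $M$ into the holomorphic $\ell^2$-valued map
$$m=(m_{jk})_{j,k\ge0},\qquad m_{jk}=L^{-j-k}\partial_a^j\partial_b^kM.$$
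Define $(\sigma_1m)_{jk}=m_{j+1,k}$ and $(\sigma_2m)_{jk}=m_{j,k+1}$. These shifts commute and have norm one. In the $y$ coordinates,
$$\partial_1m=rL\sigma_1m,\qquad\partial_2m=rL\sigma_2m,\qquad\partial_3m=-L^2\sigma_1\sigma_2m.\tag{9}$$

On $\Omega'$ we have
$$e^{-Cr\log r}\le\|m\|\le e^{Cr}.\tag{10}$$
The upper bound follows from (5). For the lower bound, first take $L=2B$. Since $\|m(0)\|\ge1$, (9) and Gronwall's inequality give $\|m\|\ge e^{-Cr}$. By (5), if $C'$ is large enough, the entries with $j+k\le C'r$ carry at least half of this norm. Passing to any $L\le r^2$ multiplies each of them by at least $r^{-2C'r}$. This proves (10).

Let $e_1,e_2$ be a unitary basis of the tangent space of $\Sigma_r$, and put
$$\Lambda^2=\frac{\|dm(e_1)\|^2+\|dm(e_2)\|^2}{\|m\|^2},\qquad \Box V=\sum_{l=1}^2\sum_{i,k}(\partial_i\bar\partial_kV)\,e_{li}\bar e_{lk}.$$
The operator $\Box$ is one quarter of the Laplace–Beltrami operator of the Kähler manifold $\Sigma_r$, so it is symmetric for $dA$.

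By (10), we can add a constant to $\log\|m\|^2$ to get a function $V$ with $1\le V\le Cr\log r$. It is plurisubharmonic, so $\Box V\ge0$. Since $\Box\|m\|^2=\Lambda^2\|m\|^2$,
$$\Lambda^2=\Box V+\sum_l|\partial V(e_l)|^2\le\tfrac12\Box(V^2).$$
Multiply by a fixed nonnegative cutoff $\chi$ that equals one on $\Omega_2$ and is supported in $\Omega'$, and integrate by parts. The formula for $\Box$ shows that $|\Box\chi|\le C$. Thus $\int_{\Omega_2}\Lambda^2dA\le C(r\log r)^2A'$. By Cauchy–Schwarz,
$$\int_{\Omega_2}\Lambda\,dA\le C(r\log r)A'.\tag{11}$$
This estimate is in the spirit of Nevanlinna's lemma on the logarithmic derivative.

Let $\nu$ be the unit conormal of $\Sigma_r$, as in the Poincaré–Lelong formula. The vectors $\nu_i\partial_j-\nu_j\partial_i$ are tangent and have length at most one. So (9) gives
$$\|rL\nu_3\sigma_im+L^2\nu_i\sigma_1\sigma_2m\|\le\Lambda\|m\|\qquad(i=1,2),\tag{12}$$
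$$rL\,\|\nu_1\sigma_2m-\nu_2\sigma_1m\|\le\Lambda\|m\|.\tag{13}$$
We use these with two values of $L$.

*Step 2: The surface hardly moves with $s$.* Take $L=\sqrt r$. By (6), $|m_{00}|\le|m_{10}|$ on $\Sigma_r\cap\Omega_2$ for large $r$. Hence $\|m\|\le2\|\sigma_1m\|+\|\sigma_2m\|$. Now (12) gives $|\nu_3|\le3(\Lambda+r)r^{-3/2}$, and (11) yields
$$\int_{\Omega_2}|\nu_3|\,dA\le Cr^{-1/2}(\log r)A'.\tag{14}$$

*Step 3: Where $\psi<0$, the surface is nearly parallel to an axis.* Take $L=r^2$ and put $\eta=r^{-1}+2\Lambda r^{-3}$. From (12),
$$|\nu_i|\,\|\sigma_1\sigma_2m\|\le(r^{-1}+\Lambda r^{-4})\|m\|\qquad(i=1,2).$$
Applying $\sigma_1$, and separately $\sigma_2$, to the vector in (13), we obtain
$$|\nu_2|\,\|\sigma_1^2m\|\le\eta\|m\|,\qquad|\nu_1|\,\|\sigma_2^2m\|\le\eta\|m\|.$$

Fix $\kappa>0$. Where $\psi<-\kappa$, (6) and (7) show that $m_{00}$, $m_{10}$ and $m_{01}$ are $O(e^{-\kappa r^2})$. By (10) they are negligible, so for large $r$,
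$$\|\sigma_1^2m\|+\|\sigma_1\sigma_2m\|+\|\sigma_2^2m\|\ge\tfrac12\|m\|.$$
Therefore $|\nu_1\nu_2|\le6\eta$ there, and (11) gives
$$\int_{\Omega_2\cap\{\psi<-\kappa\}}|\nu_1\nu_2|\,dA\le Cr^{-1}A'.\tag{15}$$

*Step 4: Moving area into the empty region.* The Poincaré–Lelong formula implies
$$\partial_j(|\nu_i|^2dA)=\partial_i(\nu_j\bar\nu_i\,dA)$$
as distributions. Let $\phi\ge0$ be a test function, and let $\phi_\theta$ be obtained by replacing $y_j$ with $e^{i\theta}y_j$. Since $\partial_\theta\phi_\theta=-2\operatorname{Im}\partial_j(y_j\phi_\theta)$,
$$\Big|\frac d{d\theta}\int\phi_\theta|\nu_i|^2dA\Big|\le C_\phi\int_{\operatorname{supp}\phi_\theta}|\nu_i\nu_j|\,dA,\tag{16}$$
as long as the supports stay in $\Omega'$. If some $\phi_\theta$ is supported in $\{\psi>0\}$, then its integral vanishes for large $r$, by (7).

Consider a point of $\overline\Omega_1$ with $\psi\ge0$. Because $y_1y_2\ne0$, an arbitrarily small rotation of $y_3$ takes it into $\{\psi>0\}$. Apply (16) with $j=3$ and $i=1,2$ to a small bump at this point. Since $|\nu_1|^2+|\nu_2|^2+|\nu_3|^2=1$, a fixed neighborhood of the point has area at most $C\int_{\Omega_2}|\nu_3|\,dA$.

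Finitely many such neighborhoods cover $\overline\Omega_1\cap\{\psi\ge-\kappa\}$, for some $\kappa>0$ independent of $r$. Combining (14) with (15) for this $\kappa$,
$$\int_{\Omega_1}|\nu_1\nu_2|\,dA\le Cr^{-1/2}(\log r)A'.\tag{17}$$

Finally, any point of $\overline\Omega$ can be taken into $\{\psi>0\}$ by rotating $y_2$, and the rotation stays in $\Omega_1$. So (16), with $i=1$ and $j=2$, bounds $\int_\Omega|\nu_1|^2dA$ by a constant times (17). Rotating $y_1$ does the same for $|\nu_2|^2$, and (14) handles $|\nu_3|^2$. Thus $A(\Omega)\le Cr^{-1/2}(\log r)A'$, which proves (8). ∎

By Lemma 7, the part of $\Sigma$ with $t\in D_0$, $|w|>r_0$ and $|z|<|w|$ projects properly to $\{|w|>r_0\}\times D_0$. The projection is a local biholomorphism, so it is a finite covering. Each of its finitely many components has the form
$$w=\tau^q,\qquad z=Z(\tau,t),\qquad|\tau|>r_0^{1/q},$$
with $q\ge1$ an integer, $Z$ holomorphic and $|Z|<|\tau|^q$. We call these components *$w$-ends*, and we define *$z$-ends* symmetrically.

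**Lemma 8 (The ends).** *On each $w$-end,*
$$Z=z_0+\gamma(t)\tau^{-p}+O(\tau^{-p-1}),$$
*where $z_0$ does not depend on $t$, $\gamma\not\equiv0$ and $1\le p\le q$. The symmetric statement holds for $z$-ends.*

*Proof.* The Laurent series of $Z$ in $\tau$ has holomorphic coefficients and finitely many positive powers. By (5) and (6), $\operatorname{Re}(zw/t)\le C(1+|w|)$ on the end. A leading positive power of $\tau$ would violate this along some ray. Since $Z_w\ne0$, we therefore have
$$Z=z_0(t)+\gamma(t)w^{-k}+\cdots,\qquad k=p/q>0,\quad\gamma\not\equiv0,$$
where the dots denote lower powers of $\tau$.

Apply (3) to $u$, on a subdisc where $\gamma\ne0$. We have $u_0=c$, $u_1=0$ and
$$u_2=-\frac{c'}{Z_w}=\frac{c'}{k\gamma}\,w^{k+1}+\cdots.$$
Write $\ell_jw^{d_j}$ for the leading term of $u_j$, $j\geq2$. There are two cases to exclude.

Suppose $z_0'\not\equiv0$, and work where $z_0'\ne0$. By induction, the term $Z_tu_{j+1}$ dominates the right side of (3) for $j\ge1$. This gives
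$$d_j=(j-1)(k+1),\qquad\ell_{j+1}=-z_0'\ell_j/(k\gamma).$$

Suppose instead that $z_0'\equiv0$ and $k>1$. Then $Z_t=O(w^{-k})$. By induction, $\partial_wu_{j+1}$ has degree $jk$, while the other two terms have degree at most $1+(j-1)k<jk$. This gives
$$d_j=1+(j-1)k,\qquad\ell_{j+1}=-d_j\ell_j/(k\gamma).$$

In either case, at a fixed $t$ there are $\delta>0$ and $k'>1$ with $|\ell_j|\ge\delta^j$ and $d_j\ge(j-1)k'$ for all $j\ge2$. On the other hand, differentiating (2) shows that
$$|u_j|\le C(\rho)\{(\rho+B)/|t|\}^j\qquad\text{on }|w|=\rho.$$
Cauchy's inequality bounds $|\ell_j|\rho^{d_j}$ by the same quantity. Taking $j$th roots and letting $j\to\infty$ gives $\delta\rho^{k'}\le(\rho+B)/|t|$. This is false for large $\rho$. ∎

**Proof of Theorem 2.** Suppose there are infinitely many exceptional $h\ge\varepsilon$, and let $\Sigma$ be the surface of Lemma 6. Shrink $D_0$ so that none of the finitely many functions $\gamma$ in Lemma 8 vanishes on it.

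*Step 1: The slices are complexified circles.* Fix $t\in D_0$, and let $\mathcal C$ be a connected component of the slice of $\Sigma$ at $t$. Outside its finitely many ends, $\mathcal C$ is compact. Adding one point to each end produces a compact Riemann surface on which $z$ and $w$ are meromorphic. Both are nonconstant and so have poles. Hence there is at least one end of each kind.

The quadratic differential $dz\,dw$ has no zeros or poles on $\mathcal C$, because both $z$ and $w$ are local coordinates. At an end, its order is $(p-1)-(q+1)\le-2$ by Lemma 8. The orders of a quadratic differential sum to four times the genus minus four, so
$$-4\le\sum_{\text{ends}}(p-q-2)\le-2\,\#\{\text{ends}\}\le-4.$$
There are thus exactly two ends, and $p=q$ at each.

Let $z_0$ be the limit of $z$ at the $w$-end, and let $w_0$ be the limit of $w$ at the $z$-end. The function $(z-z_0)(w-w_0)$ is bounded at both ends. It is therefore constant on $\mathcal C$.

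*Step 2: Symmetry.* By Lemma 8, the pair $(z_0,w_0)$ belongs to a finite set that does not depend on $t$. Consider the graph $z=Z(w,t)$ over $D'\times D_0$ from Lemma 6. For one of these pairs,
$$\partial_w\{(Z-z_0)(w-w_0)\}=0\tag{18}$$
for uncountably many $t$, and hence for all $t\in D_0$.

The function $U=(z-z_0)u_z-(w-w_0)u_w$ solves $U_t=U_{zw}$ and vanishes on the graph. Differentiating $u_z=0$ along the graph gives $u_{zw}=-Z_wu_{zz}$. Hence, on the graph,
$$U_z=u_{zz}\{(Z-z_0)+(w-w_0)Z_w\}=0$$
by (18). Lemma 5 now gives $U\equiv0$. On the real plane this reads
$$(x-z_0)\,\partial p_h=(\bar x-w_0)\,\bar\partial p_h .$$
Multiplying by $x$, or by $\bar x$, and integrating by parts shows that $z_0=\mu$ and $w_0=\bar\mu$, where $\mu$ is the mean of $P$. The identity then says that the angular derivative of $p_h$ about $\mu$ vanishes. Gaussian convolution is injective and commutes with rotations, so $P$ is rotationally symmetric. ∎

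**Proof of Corollary 3.** Statement 1 implies statement 2, and statement 2 implies statement 3 by Theorem 2.

Let $P$ be rotationally symmetric, and let $x$ lie on a ring. If $g(x)\ne0$, then $v_1(x)$ is radial. The radial direction is an eigenvector everywhere and $\lambda_1(x)>\lambda_2(x)$, so $v_1$ stays radial near $x$. Then $G\equiv0$ near $x$, contradicting $\nabla G\ne0$.

So the ring is flat. The radial profile of $p_h$ is analytic and has isolated critical radii, so the ring is a circle. The second derivative of the profile there is $\lambda_2<0$. By the implicit function theorem, a flat circle persists for nearby $h$. ∎

For the last proof, define
$$\mathcal L\xi(z,w)=\frac1\pi\int e^{z\bar\zeta+w\zeta}\,\xi(d\zeta).$$
On the plane $w=-\bar z$ this is a Fourier transform. We use two classical results.

* **Paley–Wiener–Schwartz** [Hörmander (1983), Theorem 7.3.1]. An entire function bounded by $C(1+|z|+|w|)^Ne^{K|z+\bar w|}$ equals $\mathcal L\xi$ for a distribution $\xi$ supported in $\{|\zeta|\le K\}$.
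* **Hörmander's estimate** [Hörmander (1990), Theorem 4.4.2]. If $\Phi$ is plurisubharmonic on $\mathbb C^2$ and $\alpha$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\Phi}<\infty$, then $\bar\partial v=\alpha$ has a solution with $\int|v|^2e^{-\Phi}(1+|z|^2+|w|^2)^{-2}\le\int|\alpha|^2e^{-\Phi}$.

Step 2 below is the usual extension argument behind the Ehrenpreis–Palamodov principle. We apply it to a small error so that positivity survives.

**Proof of Theorem 4.** After a dilation we may assume $2h^2=1$. Put $Tp=e^{-zw}\mathcal L(e^{-|\zeta|^2}p)$, so that $Tp(x,\bar x)=(p\star\varphi_h)(x)$. Let
$$f(z,w)=Q(z)\overline{Q(\bar w)}-1,$$
which equals $|Q|^2-1$ on the real plane. We first find a compactly supported $p$ with $Tp\equiv1$ modulo $f^2$, in the ring of entire functions.

*Step 1: Truncating Lebesgue measure.* Let $\chi_r$ be a smooth, compactly supported radial function with $0\le\chi_r\le1$ and $\chi_r=1$ on $\{|\zeta|\le r\}$. Integration in polar coordinates gives
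$$T\chi_r=1-e^{-zw}E_r,\qquad E_r=\sum_{j\ge0}\pi_j(r)\frac{(zw)^j}{j!},$$
where $0\le\pi_j(r)\le\int_{r^2}^\infty s^je^{-s}ds/j!$. Hence $|E_r|\le\delta_re^{2|zw|}$, with $\delta_r=\sup_j2^{-j}\pi_j(r)\to0$.

*Step 2: Correcting the error.* Choose $\rho$ so that $|Q(z)|\ge2$ for $|z|\ge\rho$. Let $\theta$ be a bounded smooth function with bounded gradient, equal to one where $\min(|z|,|w|)\le\rho$ and to zero where $\min(|z|,|w|)\ge\rho+1$. Then $|f|\ge3$ wherever $\theta\ne1$. On the support of $\theta$ we have $|zw|\le(\rho+1)(|z+\bar w|+\rho+1)$, so there
$$|E_r|\le C\delta_re^{K|z+\bar w|},\qquad K=2(\rho+1).$$

Solve $\bar\partial v=E_rf^{-2}\bar\partial\theta$ by Hörmander's estimate, with
$$\Phi=2K|z+\bar w|+3\log(1+|z|^2+|w|^2).$$
Then $F_r=\theta E_r-f^2v$ is entire. So is $(E_r-F_r)/f^2=v+(1-\theta)E_r/f^2$. The mean value inequality gives
$$|F_r|\le C\delta_r(1+|z|+|w|)^Ne^{K|z+\bar w|},$$
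with $C$ and $N$ independent of $r$.

Next, $f^2\mathcal L\xi=\mathcal L(\mathcal D\xi)$, where $\mathcal D=f(-\bar\partial,-\partial)^2$. This operator has constant real coefficients and is elliptic, since its principal part is a multiple of a power of the Laplacian. Cutting off a fundamental solution, which is smooth away from the origin, gives $\omega\in C_c^\infty$ with $\mathcal L\omega\equiv1$ modulo $f^2$.

By Paley–Wiener–Schwartz and Fourier inversion, $F_r\,\mathcal L\omega=\mathcal L\xi_r$, where $\xi_r$ is smooth, is supported in a disc independent of $r$, and satisfies $\sup|\xi_r|\le C\delta_r$. Therefore
$$T(\chi_r+e^{|\zeta|^2}\xi_r)=1-e^{-zw}(E_r-F_r\mathcal L\omega)\equiv1\pmod{f^2}.$$
Put $q_r=\operatorname{Re}(e^{|\zeta|^2}\xi_r)$. The gradient of $(\chi_r+q_r)\star\varphi_h$ vanishes on the lemniscate. Its Laplacian tends to zero uniformly there as $r\to\infty$.

*Step 3: Making the curve a ridge.* Take a nonzero $b\in C_c^\infty$ with $b\ge0$, and put $\tilde b=e^{|\zeta|^2}\mathcal D(e^{-|\zeta|^2}b)$. Then $T\tilde b=f^2\,Tb$. Fix $\epsilon>0$ with $\epsilon\sup|\tilde b|\le1/2$, and let
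$$p=\chi_r+q_r-\epsilon\tilde b.$$
For large $r$, this function is smooth, compactly supported and nonnegative. On the lemniscate, $p\star\varphi_h$ has zero gradient, and its Laplacian is
$$-2\epsilon\,\big\|\nabla|Q|^2\big\|^2\,(b\star\varphi_h)+o(1).$$
This is negative for large $r$, because $Q'\ne0$ there. Normalize $p$ to have integral one. By Section 2.2, every component of the lemniscate is a flat ring. ∎
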